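# HOW TO COVER THE FINITE DIRECTED CUTS OF A PERIODIC DIGRAPH

Claude

*Autonomous unpublished manuscript*

Let a finitely generated group $\Gamma$ act freely, with finitely many orbits, on a connected locally finite digraph. We ask whether the Lucchesi–Younger theorem holds for the finite directed cuts with both the covering and the packing invariant under $\Gamma$. It does so for all such digraphs if and only if $\Gamma$ is torsion-free and has no infinite cyclic free factor. For every torsion-free $\Gamma$ it holds with invariance under a subgroup of finite index. We also obtain a min-max theorem for the contractible closed directed walks of a digraph on any closed orientable surface.

## 1. Introduction

Our aim is to decide when the optimal solutions in the theorem of Lucchesi and Younger can be chosen as symmetric as the digraph.

Throughout, $G=(V,E)$ is a weakly connected, locally finite digraph with a non-negative integer cost $d$ on its edges. Loops and parallel edges are allowed. We adapt the terms of Frank [4] to infinite digraphs. A *kernel* is a non-empty proper subset $X$ of $V$ which no edge leaves and only finitely many edges enter. The entering edges form the *dicut* $D(X)$. Thus **all dicuts in this paper are finite**.

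A *covering* is an edge set meeting every dicut. A family of edge sets, repetitions allowed, is *$d$-independent* if each edge $e$ lies in at most $d(e)$ members. A covering $B$ and a $d$-independent family $K$ of dicuts form an *optimal pair* if

(1.1) (a) *each $e\in B$ lies in exactly $d(e)$ members of $K$;*
(b) *each member of $K$ contains exactly one edge of $B$.*

For finite $G$ this amounts to $d(B)=|K|$.

**Theorem A** (Lucchesi and Younger [10], Edmonds and Giles [3]). *Every finite digraph has an optimal pair.*

Lovász [8] gave a short proof. Frank [4] finds the pair in polynomial time, reading $K$ from a potential on the vertices.

Call $G$ *$\Gamma$-periodic* if the group $\Gamma$ acts on it by cost-preserving automorphisms, freely on $V$ and with finitely many orbits. Such a group is finitely generated. The existence of invariant optimal pairs is governed by the group.

**Theorem B.** *For a finitely generated group $\Gamma$ the following are equivalent.*

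(i) *Every $\Gamma$-periodic digraph has a $\Gamma$-invariant optimal pair.*

(ii) *$\Gamma$ is torsion-free and is not a free product $A*\mathbb Z$, where $A$ may be trivial.*

*If* (ii) *fails, then* (i) *fails already for $d\equiv1$.*

The trivial group gives Theorem A. Condition (ii) also holds for $\mathbb Z^k$ with $k\ge2$, for the fundamental groups of closed orientable surfaces, and for $\mathbb Z^2*\mathbb Z^2$. It fails for $\mathbb Z$. Without (ii) we can still say the following.

**Theorem C.** (i) *If $\Gamma$ is torsion-free, every $\Gamma$-periodic digraph has an optimal pair invariant under a subgroup of finite index.*

(ii) *If the cost-preserving automorphisms of a connected locally finite digraph have finitely many vertex orbits, then it has an optimal pair, not necessarily invariant, whose dicuts do not cross.*

When $\Gamma$ is torsion-free and $G$ has one end, the problem has a simple finite form. Suppose that some circuits of the underlying graph of a finite digraph are declared *balanced*, so that no theta subgraph has exactly two balanced circuits. This is a *biased graph* in the sense of Zaslavsky [14]. A vertex set is balanced if all the circuits it spans are. A dicut $D(X)$ is balanced if $X$ or $V-X$ is.

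**Theorem D.** *In a finite connected biased digraph, the least cost of an edge set meeting all balanced dicuts equals the largest size of a $d$-independent family of balanced dicuts. Given an oracle for balance of circuits, both can be found in polynomial time.*

One may declare all circuits balanced, or none, or the even ones. This gives all dicuts, those with a side inducing a forest, and those with a bipartite side. Here are two applications.

**Theorem E.** *Let a finite digraph be embedded in a closed orientable surface. The least cost of an edge set meeting all non-empty contractible closed directed walks equals the largest size of a $d$-independent family of such walks, none of which repeats an edge. For cellular embeddings both can be found in polynomial time, the genus being part of the input. The equality can fail on every non-orientable surface.*

**Theorem F.** *Let $G$ be $\mathbb Z^k$-periodic, $k\ge2$. Among the edge sets whose contraction makes $G$ strongly connected, one has least cost per period. This cost is an integer, and it can be computed in polynomial time from the quotient digraph labelled with translation vectors.*

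For $d\equiv1$, Gollin and Heuer [5] state the conjecture that every weakly connected digraph has an optimal pair. They prove it, among other cases, when there is no ray or when each edge lies in only finitely many minimal dicuts. Their cases do not include the square grid oriented from even to odd vertices, which Theorem C does include. Abrishami et al. [1] study when symmetric graphs have periodic colourings and orientations. For packing directed circuits on a fixed orientable surface, Schlomberg, Thiele and Vygen [11] obtain approximations whose ratio depends on the genus. Theorem E is exact, but it leaves the non-contractible circuits aside. I know of no earlier form of Theorem B, nor of Theorem E beyond the sphere.

Uncrossing and the use of a tree come from [3, 8, 10]. Their equivariant forms belong to Dunwoody's theory of cuts [2, 7, 13]. Compactness was applied to optimal pairs in [5]. The guiding idea is to follow Frank's potential under the group action: it changes by a homomorphism $\Gamma\to\mathbb R$, which can be non-zero only if $\mathbb Z$ splits off as a free factor.

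## 2. Fractional optimal pairs

The *sides* of $X\subseteq V$ are $X$ and $V-X$. Two sets *cross* if no side of one lies in a side of the other. Counting gives:

(2.1) *If kernels $X,Y$ cross, then $X\cap Y$ and $X\cup Y$ are kernels, and every edge enters as many of these two sets as of $X,Y$.*

The next two lemmas are known (see [7, 13]).

(2.2) **Lemma.** *If $X,Y$ cross, any set $Z$ crosses at most as many of $X\cap Y$, $X\cup Y$ as of $X,Y$. For $Z=X$ and $Z=Y$ it crosses fewer.*

**Proof.** A side of $Z$ lying in a side of $X$ or of $Y$ lies in $X\cup Y$ or in $V-(X\cap Y)$. This settles the case where $Z$ crosses just one of $X,Y$. Suppose it crosses neither. A side of $X$ and a side of $Y$ never have union $V$, so one and the same side of $Z$ lies in a side of $X$ and in a side of $Y$. Then $Z$ crosses neither $X\cap Y$ nor $X\cup Y$. The last assertion is clear. ∎

A dicut is a *dibond* if both its sides induce connected subgraphs. Any other dicut contains two disjoint dicuts.

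(2.3) **Lemma.** *Among the dibonds with at most $k$ edges, only finitely many contain a given edge, and only finitely many cross a given kernel.*

**Proof.** We prove the first assertion for bonds of undirected graphs, by induction on $k$. A bridge lies in one bond. If $e$ is neither a bridge nor a loop, fix a path joining its ends in $G-e$. Deleting $e$ from a bond containing it leaves a smaller bond of $G-e$ which meets this path.

Given a kernel $Y$, choose a finite connected subgraph $S$ containing $D(Y)$. If a dibond has no edge in $S$, one of its sides avoids $S$. That side is connected and spans no edge of $D(Y)$, so it lies in a side of $Y$. ∎

For $x:E\to\mathbb R_+$ let $\varrho_x(X)$ be the sum of $x$ over $D(X)$. We call $x$ a *fractional covering* if $\varrho_x(X)\ge1$ for all kernels, and we call $X$ *tight* if equality holds. Tight kernels determine dibonds. By (2.1), the intersection and union of crossing tight kernels are tight.

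The *load* of a function $y$ on kernels is $\ell_y(e)=\sum\bigl(y(X):e\in D(X)\bigr)$. A fractional covering $x$ and a function $y\ge0$ form a *fractional optimal pair* if

(2.4) *$\ell_y\le d$, with equality wherever $x>0$, and every kernel with $y(X)>0$ is tight.*

If both are integral, the support of $x$ and the dicuts with multiplicities $y$ form an optimal pair.

Now let $\Gamma$ be any group of cost-preserving automorphisms with a finite set $\bar E$ of edge orbits. Invariant functions on $E$ are vectors in $\mathbb R^{\bar E}$. Let $a_X\in\mathbb Z_+^{\bar E}$ count the edges of $D(X)$ in each orbit. By Dickson's lemma there is a finite set $\mathcal M$ of kernels, from distinct orbits, such that every $a_X$ dominates some $a_M$ with $M\in\mathcal M$. Hence the invariant fractional coverings form the rational polyhedron
$$P=\{x\in\mathbb R_+^{\bar E}: a_M\cdot x\ge1\text{ for }M\in\mathcal M\}.$$

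(2.5) **Lemma.** *There are an invariant fractional optimal pair $(x,y)$ and an invariant set $\mathcal T$ of tight kernels containing the support of $y$, with the following properties. The dicuts of $\mathcal T$ have bounded size, and $\mathcal T$ contains the intersection and union of any two crossing members.*

**Proof.** Fix $N>\max d$ and $\varepsilon>0$. Consider the invariant functions $x$ with values in $[0,2]$, and the invariant functions $y$ with values in $[0,N]$ supported on the translates of members of $\mathcal M$. By local finiteness an edge lies in only finitely many translates of a given dicut, so loads are finite.

The pairs $(x,y)$ form a finite-dimensional box. Map it into itself by
$$x(e)\mapsto x(e)+\ell_y(e)-d(e),\qquad y(M)\mapsto y(M)+1-\varrho_{x+\varepsilon}(M),$$
truncating each value to its interval. By Brouwer's theorem there is a fixed point $(x,y)$.

If $\ell_y(e)>d(e)$, then $x(e)=2$. But then $y$ vanishes on every kernel entered by $e$, which is absurd. So $\ell_y\le d$, and $x(e)=0$ wherever the inequality is strict. In particular $y<N$. Consequently $\varrho_{x+\varepsilon}(M)\ge1$, with equality if $y(M)>0$.

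Take such fixed points $(x_i,y_i)$ for a sequence $\varepsilon_i\to0$. Passing to a subsequence, assume that their supports do not depend on $i$ and that $x_i$ tends to a limit $x$. Then $x\in P$, and $(x,y_1)$ satisfies (2.4). Let $\mathcal T$ consist of the kernels tight for both $x$ and $x_1+\varepsilon_1$. Their dicuts have at most $1/\varepsilon_1$ edges. ∎

For the rest of this section let $G$ be $\Gamma$-periodic with $\Gamma$ torsion-free. An element fixing a kernel permutes a finite non-empty set of edges, so it has finite order. Thus $\Gamma$ acts freely on kernels. If $[X]$ denotes the indicator function of the orbit of $X$, its load is therefore $a_X$.

Let $y\ge0$ be invariant and supported on finitely many orbits, with $\ell_y\le d$. For every $x\in P$ we have

(2.6) $\displaystyle d\cdot x\ \ge\ \ell_y\cdot x\ =\ \sum y(X)\varrho_x(X)\ \ge\ \sum y(X),$

where one kernel is taken from each orbit. Equality holds throughout exactly when $(x,y)$ is a fractional optimal pair.

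(2.7) **Lemma.** *In the torsion-free periodic case, $y$ in* (2.5) *can be chosen rational and with cross-free support.*

**Proof.** By (2.3), $\mathcal T$ has finitely many orbits of members and of crossing pairs. For invariant functions $u,v$ on $\mathcal T$ put $\langle u,v\rangle=\sum u(X)v(Z)$, with one term for each orbit of ordered crossing pairs $(X,Z)$. This form is symmetric. Moreover $\langle[X],v\rangle$ is the sum of $v(Z)$ over all $Z$ crossing $X$.

Among the non-negative invariant functions on $\mathcal T$ with the given load, choose $y$ minimizing $\langle y,y\rangle$. Suppose that $X,Y$ in its support cross, and put
$$u=[X\cap Y]+[X\cup Y]-[X]-[Y].$$
The load of $u$ is zero by (2.1), and $\langle u,y\rangle<0$ by (2.2). So $y+\eta u$ is a better choice for small $\eta>0$, a contradiction.

Finally, consider the non-negative invariant functions supported within the support of $y$ which satisfy (2.4) with $x$. They form a non-empty rational polytope. Take a vertex. ∎

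## 3. Trees and potentials

We use the tree representation of a cross-free family ([3] for finite families, [2, Section II.1] in general).

(3.1) *Let $\mathcal L$ be a cross-free set of kernels such that each edge enters only finitely many of them. There are an oriented tree $T$ with arc set $\mathcal L$ and a map $\varphi$ from $V$ to its nodes, such that each $X\in\mathcal L$ consists of the vertices mapped to the head side of the arc $X$. A group of automorphisms preserving $\mathcal L$ acts on $T$ and commutes with $\varphi$.*

The members of $\mathcal L$ entered by an edge $uv$ form a directed path from $\varphi(u)$ to $\varphi(v)$. We call it the *path of $uv$*.

A function $y\ge0$ on $\mathcal L$ has a *potential* $p$ on the nodes, unique up to a constant, which increases by $y(X)$ along each arc $X$. Then $\ell_y(uv)=p(\varphi(v))-p(\varphi(u))$. Let $y'$, the *rounding* of $y$, be the function with potential $\lfloor p\rfloor$. Clearly:

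(3.2) *$y'$ is non-negative and integral, and $\lfloor\ell_y\rfloor\le\ell_{y'}\le\lceil\ell_y\rceil$.*

Assume again the torsion-free periodic case. Take $(x,y)$ from (2.7), and let $\mathcal L$ be the support of $y$. By (3.2), $(x,y')$ is a fractional optimal pair.

For $g\in\Gamma$, the difference $\chi(g)=p(gw)-p(w)$ does not depend on the node $w$, and $\chi$ is a homomorphism. Its values are rationals with a common denominator. Hence:

(3.3) *$y'$ is invariant under $\chi^{-1}(\mathbb Z)$, a subgroup of finite index.*

Call a kernel $X$ *splitting* if its translates are cross-free and $\Gamma$ is transitive on the nodes of their tree. Let $o$ be the tail of the arc $X$, let $A$ be the stabilizer of $o$, and let $t\in\Gamma$ carry $o$ to the head of $X$. The quotient of the tree is a single loop, and arc stabilizers are trivial. The structure theorem for groups acting on trees [12, Section I.5.4] therefore gives
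$$\Gamma=A*\langle t\rangle,\qquad\langle t\rangle\cong\mathbb Z.$$

(3.4) **Lemma.** *Either $y'$ is $\Gamma$-invariant, or $\mathcal L$ contains a splitting kernel.*

**Proof.** If $T/\Gamma$ is a tree, then $y$ has a potential on it. Pulling this back to $T$ shows that $\chi=0$.

Otherwise choose $X$ whose image lies on a circuit of $T/\Gamma$, possibly a loop. Contracting all arcs of $T$ outside the orbit of $X$ gives the tree of this orbit. Its quotient has a single node, because $T/\Gamma$ stays connected when the image of $X$ is deleted. ∎

(3.5) **Lemma.** *Every non-integral vertex $x$ of $P$ has a tight splitting kernel.*

**Proof.** The cost vectors minimized at $x$ form a full-dimensional cone in $\mathbb R_+^{\bar E}$. This cone contains two integer vectors whose difference is the unit vector of a non-integral coordinate of $x$. For one of them, say $d$, the number $d\cdot x$ is not an integer.

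Take $y$ from (2.7) for this $d$. By (2.6), $(x,y)$ is a fractional optimal pair, and hence so is $(x,y')$. If $y'$ were invariant, (2.6) would make $d\cdot x$ an integer. Now apply (3.4). ∎

**Proof of Theorem B, (ii) ⇒ (i).** There is no splitting kernel. Thus $y'$ is invariant and all vertices of $P$ are integral. By (2.6), a vertex minimizing $d\cdot x$ satisfies (2.4) with $y'$. ∎

**Proof of Theorem C(ii).** Take $x,y,\mathcal T$ from (2.5). We construct $K$ and $B$ separately.

Let $F\subseteq E$ be finite, and restrict $y$ to the finitely many members of $\mathcal T$ entered by edges of $F$. These members cut $V$ into finitely many atoms. Consider the non-negative functions with the same load as this restriction, supported on members of $\mathcal T$ which are unions of atoms. Choose one, $z$, maximizing $\sum z(X)n(X)^2$, where $n(X)$ is the number of atoms in $X$. By (2.1) its support is cross-free. Its rounding has load at most $d$, with equality on the edges of $F$ where $x>0$.

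By (2.3), each of these requirements involves only finitely many bounded integer variables. Compactness gives a cross-free $d$-independent family $K$ of tight dicuts in which every edge with $x(e)>0$ occurs $d(e)$ times.

Next take any finitely many kernels, and shrink each of their atoms to a vertex, deleting loops. The result is a finite digraph whose dicuts are dicuts of $G$. By Theorem A, $x$ dominates a convex combination of its coverings. Each covering occurring in the combination lies in the support of $x$ and meets every tight dicut of the finite digraph exactly once. By compactness, $G$ has a covering $B$ in the support of $x$ meeting every tight dicut exactly once. Then $(B,K)$ is an optimal pair. ∎

## 4. Two obstructions

Let $d\equiv1$. If $G$ has a dicut, then the family $K$ of any optimal pair is non-empty. If $B$ is invariant, each member of $K$ meets some edge orbit exactly once, by (1.1)(b). Thus:

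(4.1) *If $G$ has a dicut, but no dicut meets an edge orbit exactly once, then there is no invariant optimal pair.*

In both constructions below, $\Gamma$ acts by left multiplication.

*Case 1. Some $h\in\Gamma$ has finite order $k\ge2$.* Let $S=S^{-1}$ be a finite generating set. On $\Gamma\times\{0,1\}$ take the edges
$$(g,0)\to(gs,0)\ \ (s\in S),\qquad (g,1)\to(gh,1),\qquad (g,0)\to(g,1).$$
The set $\langle h\rangle\times\{1\}$ is a kernel. The sets $\Gamma\times\{0\}$ and $g\langle h\rangle\times\{1\}$ induce strongly connected subgraphs. So every dicut consists of at least $k$ edges of the third kind, and (4.1) applies.

*Case 2. $\Gamma=A*\langle t\rangle$ with $t$ of infinite order.* Let $S=S^{-1}$ be a finite generating set of $A$. On $\Gamma$ take the edges
$$g\to gs\ \ (s\in S),\qquad g\to gt^2,\qquad g\to gt^3.$$
This digraph is connected, and edges of the first kind lie in no dicut. The elements whose normal form begins with a positive power of $t$ form a kernel, entered by five edges.

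Suppose that an edge $g\to gt^j$ enters a kernel $X$. The set $\{i:gt^i\in X\}$ is closed under adding 2 and 3, and it is neither empty nor $\mathbb Z$. So it is bounded below and contains all large integers. Each residue class modulo $j$ therefore supplies an edge $gt^i\to gt^{i+j}$ of $D(X)$. Again (4.1) applies.

This completes the proof of Theorem B. ∎

## 5. Enlarging the period

Let $G$ be $\Gamma$-periodic with $\Gamma$ torsion-free. The dicuts required by Theorem C(i) are supplied by (3.3). The covering will come from the next lemma.

(5.1) **Lemma.** *For every rational $x\in P$ there are a finite non-empty $\Gamma$-set $\Omega$ and coverings $B_\omega$ $(\omega\in\Omega)$ such that $B_{g\omega}=gB_\omega$ and each edge $e$ lies in at most $x(e)|\Omega|$ of them.*

**Proof.** We use induction on the least number of generators of $\Gamma$. The vector $x$ dominates a rational convex combination of vertices of $P$, and we may take disjoint unions of $\Gamma$-sets. So assume that $x$ is a vertex. If it is integral, its support alone will do.

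Otherwise (3.5) gives a tight splitting kernel $X$. Let $T$ be the tree of its translates, and let $o,A,t$ be as in Section 3. By Grushko's theorem (see [2]) the least number of generators is additive under free products. So $A$ needs fewer generators than $\Gamma$.

Each arc of $T$ incident with a node $w$ has a side in $V$ facing away from $w$. Call these disjoint sets the *branches* at $w$. Form a digraph $H$ by shrinking each branch at $o$ to a vertex and deleting the edges inside it. Then $H$ is connected and locally finite, and its dicuts are dicuts of $G$.

The group $A$ acts freely on the vertices of $H$. It has two orbits on the branches. It has finitely many on $\varphi^{-1}(o)$, since an element of $\Gamma$ carrying one vertex of this set to another fixes $o$. Thus $H$ is $A$-periodic. By induction, the restriction of $x$ yields a finite $A$-set $\Omega$ and coverings $C_\omega$ of $H$.

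Both $D=D(X)$ and $t^{-1}D$ are tight dicuts of $H$. Hence every $C_\omega$ has exactly one edge in each. Moreover, for $e\in D$, each of $e$ and $t^{-1}e$ lies in exactly $x(e)|\Omega|$ of the $C_\omega$. We can therefore let $t$ act on $\Omega$ by a permutation such that

(5.2) *for all $e\in D$ and $\omega\in\Omega$: $\ e\in C_\omega$ if and only if $t^{-1}e\in C_{t^{-1}\omega}$.*

As $\Gamma=A*\langle t\rangle$, this makes $\Omega$ a $\Gamma$-set.

Define $B_\omega$ by requiring
$$B_\omega\cap E(gH)=gC_{g^{-1}\omega}\qquad(g\in\Gamma).$$
Both $gH$ and the right-hand side depend only on the node $go$. An edge belongs to $gH$ exactly when its path contains $go$. The digraphs at adjacent nodes $go$ and $gto$ share the edges of $gD$, and there the two requirements agree by (5.2).

So $B_\omega$ is well defined, and it meets each $gD$ exactly once. Equivariance and the bound $x(e)|\Omega|$ are immediate.

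**Claim.** *$B_\omega$ is a covering.*

Suppose not. Choose a kernel $Y$ with $D(Y)\cap B_\omega=\emptyset$ which crosses as few translates of $X$ as possible. Their number is finite by (2.3). If $Y$ crosses $gX$, then by (2.1) no edge of $B_\omega$ enters one of $Y\cap gX$, $Y\cup gX$. By (2.2) that kernel crosses fewer translates. So $Y$ crosses none.

Each arc of $T$ now has a side lying in a side of $Y$. Put an arrow on the arc pointing away from such a side. Fix $uv\in D(Y)$. An arc off the path of $uv$ has $u$ and $v$ on the same side, so its arrow points towards the path.

As the path is finite, some node $go$ on it has all its arrows pointing inwards. Every branch at $go$ then lies in a side of $Y$, so $D(Y)$ is a dicut of $gH$. But $B_\omega$ contains a covering of $gH$. This contradiction proves the claim and the lemma. ∎

**Proof of Theorem C(i).** Apply (5.1) to a vertex $x$ of $P$ minimizing $d\cdot x$, and fix $\omega\in\Omega$. The covering $B_\omega$ lies in the support of $x$. By averaging over $\Omega$, it meets each tight dicut exactly once. So it forms an optimal pair with the family given by $y'$. The pair is invariant under the intersection of $\chi^{-1}(\mathbb Z)$ with the stabilizer of $\omega$. ∎

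## 6. Balanced dicuts and complexity

**Proof of Theorem D.** If $V$ is balanced, then so is every dicut, and [4] applies. Assume that it is not.

A *shore* is a kernel or the complement of one, and $\delta(X)$ denotes its dicut. Let $b(X)$ be the number of balanced components of the subgraph induced by $X$. Thus $b(\emptyset)=b(V)=0$. The following inequality is the counterpart of Lemma (2.3) of [4], and its proof is Frank's with a different matroid.

(6.1) *If $X,Y$ are both kernels or both complements of kernels, then $b(X)+b(Y)\le b(X\cap Y)+b(X\cup Y)$.*

Indeed, in the frame (or bias) matroid [14], the set $E(X)$ of edges spanned by $X$ has rank $|X|-b(X)$. No edge joins $X-Y$ to $Y-X$. So $E(X)\cup E(Y)=E(X\cup Y)$, while $E(X)\cap E(Y)=E(X\cap Y)$. Now (6.1) follows from submodularity of rank.

For $\varepsilon\ge0$ consider the following program, with a variable for each shore:

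(6.2) *maximize $\sum y(X)\bigl(b(X)-\varepsilon|X|\bigr)$ subject to $y\ge0$ and $\ell_y\le d$.*

Its dual minimizes $d\cdot x$ subject to $x\ge0$ and $x(\delta(X))\ge b(X)-\varepsilon|X|$. By (6.1), these inequalities can be separated by minimizing submodular functions on two lattices of sets. The greedy algorithm for the matroid evaluates $b$. Hence the ellipsoid method [6] finds, in polynomial time, an optimal vertex $x$ and an optimal $y$ of polynomial support.

The constraint matrix of (6.2) has entries 0 and 1. So we can fix $\varepsilon>0$, with polynomially many digits, so small that every optimum is also optimal for $\varepsilon=0$. Let $y$ be such an optimum.

Let $q(v)$ be the total weight of the kernels containing $v$, and put $V_s=\{v:q(v)>s\}$. No edge leaves $V_s$. The level-set inequality for supermodular functions [9] gives
$$\int_0^\infty b(V_s)\,ds\ \ge\sum_{X\text{ a kernel}}y(X)b(X).$$
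Replace the weights on kernels as follows: give $Z$ the measure of those $s\ge0$ for which $Z$ is a balanced component of $V_s$. Neither the loads nor $\sum y(X)|X|$ increase, so $y$ remains optimal. Treat the complements of kernels in the same way.

The support now consists of connected balanced shores, and two of the same kind are nested or disjoint. The same holds for a kernel $X$ and a complement $Y$ of a kernel. Otherwise, moving weight from them to $X-Y$ and $Y-X$ would preserve the loads and increase the objective.

Thus the dicuts in the support are cross-free. Regard $y$ as a function on their kernels, and let $p$ be its potential. For $0\le\theta<1$, the potentials $\lfloor p+\theta\rfloor$ define $d$-independent families of balanced dicuts. Their average is $y$, and each occurs for an interval of values of $\theta$. So each is optimal in (6.2) for $\varepsilon=0$. Let $K$ be one of them.

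The optimum for $\varepsilon=0$ is thus an integer for every integral $d\ge0$. As in the proof of (3.5), the dual polyhedron has integral vertices. The support $B$ of an optimal vertex meets all balanced dicuts and has $d(B)\le|K|$. The reverse inequality holds for any such $B$ and $K$. ∎

An infinite $G$ has *one end* if deleting finitely many edges always leaves exactly one infinite component. Every dicut then has a finite side.

Let such a $G$ be $\Gamma$-periodic with $\Gamma$ torsion-free. Call a circuit of $G/\Gamma$ balanced if it lifts to a closed walk. Lifting the three paths of a theta subgraph from a common vertex shows that this defines a biased graph. Its vertex set is not balanced, since $G$ is connected and infinite.

(6.3) **Lemma.** *In this situation the solutions $B,K$ constructed above for $G/\Gamma$ lift to an invariant optimal pair of $G$. Each lifted dicut projects bijectively onto a member of $K$.*

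**Proof.** The preimage of a connected balanced shore $X$ consists of disjoint copies of $X$ with no edges between them. Each copy is a shore whose dicut projects bijectively onto $\delta(X)$, and these dicuts partition the preimage of $\delta(X)$. Since $d(B)=|K|$, conditions (1.1) hold in the quotient. They lift to $G$, as does $d$-independence.

Suppose that the preimage of $B$ misses a dicut. Choose a minimal finite shore $Z$ whose dicut is missed, say a kernel. Let $g\ne1$. If $Z\cap gZ$ were non-empty, it would be a kernel with the same property. Minimality would give $gZ=Z$, which is impossible.

So the translates of $Z$ are disjoint. Being kernels, they are joined by no edge. Hence $Z$ projects isomorphically onto a balanced kernel whose dicut is missed by $B$, a contradiction. ∎

## 7. Surfaces and lattices

**Proof of Theorem E.** Call the digraph $H$. We may make the embedding cellular by adding paths of length two whose middle vertices are new sources. These lie on no closed directed walk. On the sphere the assertion is the planar dual of Theorem A, with the algorithm of [4].

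Otherwise lift $H$ to a digraph $\tilde H$ in the universal cover, which is a plane. Let $G$ be the dual of $\tilde H$, each dual edge crossing from left to right. The fundamental group $\Gamma$ is torsion-free and preserves orientation. Thus $G$ is $\Gamma$-periodic, and it has one end.

A circuit of $G/\Gamma$ is balanced exactly when it bounds a disc in the surface, and this can be tested in polynomial time. Take $B$ and $K$ as in (6.3), identifying edges with their duals.

A non-empty contractible closed directed walk lifts to a closed directed walk of $\tilde H$, which contains a directed circuit. The faces inside this circuit form a finite shore of $G$. So $B$ meets the walk.

Conversely, around each vertex of $\tilde H$, the edges of a dicut of $G$ alternately enter and leave. So every dicut contains a directed circuit of $\tilde H$. Choose one in a lift of each member of $K$. By (6.3), their projections are contractible closed directed walks without repeated edges. They form a $d$-independent family of size $d(B)$.

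For the last assertion, divide a Möbius band into three squares by three rungs. The graph is $K_{3,3}$, and it can be oriented so that each square is bounded by a directed circuit. No edge lies on all three squares, yet $K_{3,3}$ has no two edge-disjoint circuits. Every non-orientable surface contains this band. ∎

For a $\mathbb Z^k$-periodic digraph, fix one edge in each orbit, and let $E_n$ consist of their translates by the vectors in $[-n,n]^k$. The *cost per period* of $F\subseteq E$ is
$$\limsup_{n\to\infty}\frac{d(F\cap E_n)}{(2n+1)^k}.$$

**Proof of Theorem F.** Since $k\ge2$, the digraph has one end. A circuit of the quotient is balanced when its translation vectors, taken with signs, add up to zero. So (6.3) gives an invariant optimal pair $(B,K)$ in polynomial time. The cost per period of $B$ is an integer $\tau$, and $K$ consists of $\tau$ orbits, counted with multiplicity.

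If contracting $F$ makes $G$ strongly connected, then $F$ is a covering. The set $E_n$ contains $\tau(2n+1)^k-O(n^{k-1})$ members of $K$. By $d$-independence, $F$ costs at least $\tau$ per period.

For the converse, give the vertices positions in $\mathbb Z^k$ equivariantly. Let $L$ bound the lengths of the edges in the maximum norm. Let $U\subseteq\mathbb Z^k$ consist of one coordinate axis and all points whose norm is within $L$ of a power of 2. As $k\ge2$, the set $U$ is connected in the grid and has density zero.

Choose a finite connected subgraph containing all vertices whose position is zero or a unit vector, and let $S$ be the union of its translates by $U$. Then $S$ is connected and costs zero per period. All components of $G-V(S)$ are finite.

Allow the edges of $B$ to be traversed both ways. The set of vertices reachable from any given vertex is infinite, for otherwise it would be a kernel whose dicut misses $B$. It is connected, so it meets $S$. In the same way every vertex can be reached from $S$. Hence contracting $B\cup E(S)$ makes $G$ strongly connected, at cost $\tau$ per period. ∎

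**Remark.** The non-periodic part $S$ cannot in general be avoided. The square grid directed north and east has no finite dicut, so $\tau=0$. With $d\equiv1$, every non-empty periodic edge set has positive cost per period.

**Remark.** Integrality in Theorem F fails for $k=1$. Take the edges $i\to i+1$ and $i\to i+r$ on $\mathbb Z$, with $r\ge2$ and $d\equiv1$. An edge enters at most $r$ of the kernels $[j,\infty)$, and contracting the edges $ri\to r(i+1)$ makes the digraph strongly connected. The least cost per period is therefore $1/r$.
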